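# Collision Avoidance From Looming Alone: A Critical Speed Ratio of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Looming tells an observer that something is approaching, but not from where. We ask whether this one signal suffices for guaranteed collision avoidance. A planar unicycle with speed at least $V$ measures only the noise-free loom of one obstacle. The obstacle has speed at most $W$, longitudinal acceleration at most $a_o$, and bounded turn rate. We study the least turn rate with which a deterministic controller can guarantee a positive separation for all time. If $W<3V$, this rate is bounded independently of $a_o$. If $W\ge 3V$, it is at least $a_oW/(55V^2)$. Below that rate, an obstacle that never turns can hit the vehicle from any initial distance, even if distance is measured. One zig-zag controller gives the first bound and, for large $a_o$, matches the second up to an absolute factor. The transition disappears when the line-of-sight angle is measured.

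## I. Introduction

Small robots often cannot measure the distance to a moving obstacle. Marinho, Amrouche, Stipanović, Cichella and Hovakimyan [1] proposed a steering law that does without it, motivated by animals that escape on looming stimuli alone. Their law nevertheless uses the line-of-sight (LOS) angle and its rate, and the LOS angle decides which way to turn. This paper asks what can be guaranteed when loom really is the only measurement of the obstacle.

Most guarantees in the literature use directional information. The classical games with turning constraints assume the full state [2], [3], and the recent evasion law in [4] uses range, relative angles and a speed advantage. Avoidance from the LOS angle is studied in [5]. A bearing-only law is shown in [6] to be optimal against a slower, agile hazard.

The closest work without a measured obstacle direction is that of Wang, Matveev and Savkin [7]. Their unicycle bypasses moving obstacles using distance and its rate, under conditions that make it faster than the advancing boundary. We know of no earlier guarantee against a faster obstacle from loom alone, or from distance alone.

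In the vehicle and obstacle model of [1], we show that loom alone suffices at every speed ratio if the vehicle can turn fast enough. The required turn rate changes abruptly when the ratio reaches three. Below three, one finite turn rate handles all obstacle accelerations. From three on, the obstacle can hide its track by modulating its speed, and the required rate grows linearly with its acceleration bound.

Our results concern safety only. The separation constants are very conservative, and progress along a mission is not addressed.

## II. Biological Inspiration

Image expansion conveys time-to-collision without conveying distance [8], and a model of a looming-sensitive locust neuron has been used to trigger avoidance in a robot [9]. Let $\rho$ be the distance to the obstacle. As in [1], the *loom* is

$$l=\min\{\dot\rho/\rho,\,0\}.$$

It registers approach but not recession. Therefore

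$$\rho(t)\ge\rho(s)\exp\int_s^t l\qquad (t\ge s),\tag{1}$$

with equality if $\rho$ is nonincreasing on $[s,t]$. When $l(t_0)<0$, an observer with memory can compute

$$G(t)=\frac{l(t)}{l(t_0)}\exp\int_{t_0}^t l .\tag{2}$$

During an uninterrupted approach, $G(t)=\dot\rho(t)/\dot\rho(t_0)$. Thus loom reveals relative changes of the closing speed. Our controller changes sides whenever this quantity has grown by a fixed percentage.

## III. Problem Formulation

Write $e(\psi)=(\cos\psi,\sin\psi)$. The vehicle and the obstacle are points in the plane, with

$$\dot p_r=V_r\,e(\psi_r),\qquad \dot\psi_r=u,\qquad \dot p_o=V_o\,e(\psi_o),\qquad \rho=|p_r-p_o|.$$

The controller chooses the total heading rate $u$. As in [1], the speed $V_r$ is set by an exogenous system.

**Assumption 1.** The functions $V_r,V_o,\psi_o$ are Lipschitz. For known constants,

$$0<V\le V_r\le\bar V,\quad |\dot V_r|\le a_r,\quad 0\le V_o\le W,\quad |\dot V_o|\le a_o,\quad |\dot\psi_o|\le\Omega,$$

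and $\rho(0)\ge\rho_0>0$.

**Assumption 2.** The controller is deterministic and causal, and may have memory. Its inputs are time, the vehicle's own state, and $l$. Its output is piecewise constant. It switches finitely often on every compact interval on which its inputs are continuous.

**Problem 1.** Given $U$, find a controller with $|u|\le U$ and a number $\rho_{\rm safe}>0$ such that $\rho(t)\ge\rho_{\rm safe}$ for all $t\ge0$ and all motions allowed by Assumption 1.

Let $U^*$ be the infimum of the values of $U$ for which Problem 1 is solvable. Any solution also keeps the time-to-collision at least $\rho_{\rm safe}/(\bar V+W)$.

**Remark 1.** The separation cannot be prescribed freely. Let $W>V$, $\Omega>0$ and $V_r\equiv V$. An obstacle that points at the vehicle needs a turn rate of at most $V/\rho$ to keep doing so. At speed $W$ it therefore closes to distance $V/\Omega$. Hence $\rho_{\rm safe}\le\min\{\rho_0,V/\Omega\}$, whatever is measured. In particular, [1, Theorem 1] cannot hold for arbitrary safety radii. We do not use that theorem.

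## IV. Avoidance Control

Fix a time scale $\delta>0$. From here to the end of the proof of Theorem 1, except in its statement, we use units in which $V=\delta=1$. We may enlarge $W$ so that $W\ge1$. Put

$$C=\bar V+W,\qquad \alpha=\arccos\tfrac13,\qquad a=\cos\alpha=\tfrac13,\qquad b=\sin\alpha=\tfrac{2\sqrt2}{3}.$$

Then $|\dot\rho|\le C$. The controller has parameters $\varepsilon,T,N,L_1,\dots,L_N$, chosen below. It tries the angles $\theta_j=2\pi j/N$ in turn as guesses of the obstacle's heading. Running through a finite list of candidates is an idea from switching adaptive control [10].

**Tack about $\theta$.** A tack starts at a time $t_0$ with $l(t_0)<0$, on one of the headings $\theta\pm\alpha$. The vehicle turns through $2\alpha$ to the other heading at rate $U$, finishing at time $t_1$. It holds that heading until the first $t\ge t_1$ at which $G(t)\ge1+\varepsilon$.

**Trial $j$.** The vehicle turns to $\theta_j-\alpha$ at rate $U$ by the shorter way, and holds that heading until $|l|\ge1$. It then performs successive tacks about $\theta_j$. The trial ends when a single hold has lasted for time $T$ (*time-out*), or as soon as $|l|\ge L_j$ (*abort*). Then $j$ increases by one and a patrol begins.

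**Patrol.** The vehicle applies $u=1$ until $|l|\ge1$, which may hold at once, and then starts trial $j$. If the patrol lasts for time $2\pi$, the counter is reset to $j=1$.

The controller starts on patrol with $j=1$. We will show that trial $N+1$ is never called, so it may be defined as straight motion.

## V. Avoidance Regions

We first analyze a tack when the guess $\theta$ is nearly correct. As in avoidance control [11], we use functions that cannot decrease along the motion.

Let $n$ be the unit normal to $e(\theta)$ for which the new heading is $a\,e(\theta)+b\,n$. Define

$$X=(p_r-p_o)\cdot e(\theta),\qquad Y=(p_o-p_r)\cdot n .$$

Thus $X>0$ means that the vehicle is ahead of the obstacle, and $Y>0$ means that it has yet to cross the obstacle's track.

Suppose $|\psi_o-\theta|\le\eta$. On the headings $a\,e(\theta)\pm b\,n$ we have

$$\dot X=aV_r-V_o+O(\eta),\qquad \dot Y=\mp bV_r+O(\eta),\tag{3}$$

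$$-\dot\rho=\frac{V_oX-V_r(aX\mp bY)}{\rho}+O(\eta).\tag{4}$$

Implied constants, and the meaning of "small $\eta$", depend only on $W$ and $\bar V$. All estimates are derived while $\rho>0$. The resulting lower bounds then show that $\rho$ does not vanish.

Set

$$z_*=\frac{b}{\sqrt{b^2+(W-a)^2}}=\frac{b}{\sqrt{W^2-2W/3+1}}.$$

If $W<3$, then $z_*>1/3$, and we take $z_0=(1/3+z_*)/2$. If $W\ge3$, we take $z_0=b/W$. In both cases $0<z_0<z_*<1$. Put $z_1=(z_0+z_*)/2$.

The *conflict region* is $\{Y>z_0\rho\}$. It contains the collision cones, in the sense of [12], of all admissible obstacle speeds.

**Lemma 1.** *Let $\eta$ be small. Suppose that on $[s,t]$ the vehicle holds the heading $a\,e(\theta)+b\,n$ and $|\psi_o-\theta|\le\eta$. If $Y(s)\le z_0\rho(s)$, then $\rho(t)\ge\frac12(z_1-z_0)\rho(s)$.*

*Proof.* Since $V_r\ge1$ and $W\ge1$, we have $|aV_r-V_o|\le(W-a)V_r$. For $\eta=0$, (3) therefore gives $-\dot Y\ge z_*|(\dot X,\dot Y)|$ and $|(\dot X,\dot Y)|\ge b$. For small $\eta$ it follows that

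$$-\dot Y\ge z_1|(\dot X,\dot Y)|\ge z_1|\dot\rho|.$$

Hence $z_1\rho-Y$ is nondecreasing, and $2\rho(t)\ge z_1\rho(t)-Y(t)\ge(z_1-z_0)\rho(s)$. ∎

The next lemma shows that a tack loses at most a fixed fraction of the distance, even if it starts inside the conflict region.

**Lemma 2.** *There are $\varepsilon,\kappa\in(0,1)$, depending only on $W$ and $\bar V$, with the following property for all small $\eta$. Let a tack about $\theta$ be in progress on $[t_0,t_2]$, where $t_2\ge t_1$. Suppose that $|\psi_o-\theta|\le\eta$ on this interval and that $t_1-t_0\le\eta\rho(t_0)$. If $W\ge3$, suppose also that $U\ge2W(a_o+a_r)$. Then $\rho\ge\kappa\rho(t_0)$ on $[t_0,t_2]$.*

*Proof.* Let $(x,y)=(X,Y)/\rho$ at time $t_1$, and let $c_0=-\dot\rho(t_0)\in(0,C]$. On $[t_0,t_1]$,

$$\rho=(1+O(\eta))\rho(t_0)\ge\tfrac12\rho(t_0),\qquad (X,Y)/\rho=(x,y)+O(\eta),\qquad \int_{t_0}^{t_1}|l|=O(\eta).$$

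Consequently, if $\dot\rho<0$ on $[t_1,t]$, then (2) gives

$$G(t)=(1+O(\eta))\,\frac{-\dot\rho(t)}{c_0}.\tag{5}$$

By (4) on the old heading,

$$c_0=V_o(t_0)x-V_r(t_0)(ax+by)+O(\eta).\tag{6}$$

We take $\kappa=\varepsilon(z_1-z_0)/12$, with $\varepsilon$ chosen below. If $y\le z_0$, Lemma 1 finishes the proof. Assume from now on that $y>z_0$.

*Case $W<3$.* Since $z_0>1/3$, the number $d=bz_0-a\sqrt{1-z_0^2}$ is positive, and $by-a|x|\ge d$. If $x\le0$, then (6) gives $c_0\le-d+O(\eta)<0$, which is false. Thus $x>0$ and

$$0<c_0\le(W-a)x-by+O(\eta).\tag{7}$$

In particular $y\le2\sqrt2\,x+O(\eta)$, so $y\le b+O(\eta)<0.95$.

For $x^2+y^2=1$ we have the identity

$$b-y\big((W-a)x-by\big)=b\,(x-\sqrt2\,y)^2+(3-W)\,xy.\tag{8}$$

Because $W<3$, the right side has a minimum $\mu\in(0,b]$ on the arc $x,y\ge0$. By (7),

$$c_0y\le b-\mu+O(\eta).$$

Choose $\varepsilon\in(0,1/20]$ with $(1+\varepsilon)^2(b-\mu)<b$, and put $\omega=(1+\varepsilon)y<1$.

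Let $t_3$ be the first time in $[t_1,t_2]$ at which $X=0$ or $Y=z_0\rho$. If there is none, let $t_3=t_2$. On $[t_1,t_3)$, (4) gives $-\dot\rho\ge d-O(\eta)>0$, so (5) applies. The tack has not ended, so $G<1+\varepsilon$ there. Therefore

$$\frac{d}{dt}(\omega\rho-Y)\ge-(1+\varepsilon)^2c_0y+b-O(\eta)\ge0 .$$

It follows that on $[t_1,t_3]$,

$$\omega\rho-Y\ge\varepsilon y\rho(t_1)\ge\varepsilon\rho(t_0)/6.$$

Since $Y\ge0$ on this interval, we get $\rho\ge\varepsilon\rho(t_0)/6$ and $0\le Y<\rho$. The second fact excludes $X(t_3)=0$. Hence either $t_3=t_2$, or $Y(t_3)=z_0\rho(t_3)$ and Lemma 1 applies from $t_3$. In both cases the bound follows.

*Case $W\ge3$.* The turn lasts $2\alpha/U<5/(2U)$. During it, the absolute changes of $V_o$ and $V_r$ add up to at most $5/(4W)$. Subtracting (6) from (4) at time $t_1$ gives

$$-\dot\rho(t_1)-c_0\ge2by-\frac5{4W}-O(\eta)\ge\frac{16}{9W}-\frac5{4W}-O(\eta)\ge\frac1{2W}.$$

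Take $\varepsilon=1/(4WC)$. By (5), $G(t_1)\ge(1-O(\eta))(1+2\varepsilon)\ge1+\varepsilon$. The tack therefore ends at $t_1$, and $\rho\ge\rho(t_0)/2$ throughout it. ∎

## VI. Main Result

**Theorem 1 (Collision Avoidance).** *Let Assumption 1 hold. There are constants $K,m>0$ and controller parameters, depending only on $W/V$ and $\bar V/V$, with the following property. Suppose that*

$$V\delta\le\rho_0,\qquad K\Omega\delta\le1,\qquad U\ge K/\delta .$$

*If $W\ge3V$, suppose also that*

$$U\ge 2W(a_o+a_r)/V^2 .\tag{9}$$

*Then the controller of Section IV guarantees $\rho(t)\ge mV\delta$ for all $t\ge0$. If the LOS angle is also measured, a modified controller gives the same guarantee for every $W$ without (9).*

*Proof.* Take $\varepsilon,\kappa$ from Lemma 2. Fix $\eta$ small enough for both lemmas, with $W\eta\le1/3$ and $2C\eta\le z_0$. Set $N=\lceil2\pi/\eta\rceil$, $T=20C$ and $m_1=e^{-2\pi}/2$.

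For $j=1,\dots,N$, put $r_j=m_je^{-T}/2$, let $n_j$ be the least integer with $r_j(1+\varepsilon)^{n_j}>C$, and define

$$D_j=(n_j+1)(T+1),\qquad L_j=\frac{2C}{\kappa^{n_j}r_j},\qquad m_{j+1}=m_j\,e^{-L_jD_j-2\pi}.$$

Finally, let $m=m_{N+1}$, $D=\sum_{j=1}^N(D_j+2\pi)$ and

$$K=\max_{j\le N}\Big\{\pi,\ 2\pi^2W,\ \frac{2D}{\eta},\ \frac{2\pi C}{m_j},\ \frac{\pi}{\eta\kappa^{n_j}r_j}\Big\}.$$

In our units, $\rho(0)\ge1$, $\Omega\le1/K$ and $U\ge K$. Every turn in a trial lasts at most $\pi/K\le1$.

*Step 1: during the initial patrol, and whenever the current patrol has lasted at least $2\pi$, we have $\rho\ge m_1$.* On patrol $|l|\le1$, so (1) covers the first $2\pi$ of the initial patrol.

Now suppose the vehicle patrols on $[t-2\pi,t]$, and consider coordinates along a normal to $e(\psi_o(t))$. The heading makes a full revolution. Hence on some subinterval of length $\pi$, the vehicle's coordinate changes by at least $\int_0^\pi\sin s\,ds=2$. The obstacle's coordinate changes by at most $\pi W\cdot2\pi\Omega\le1$. So $\rho\ge1/2$ at one end of that subinterval, and (1) gives $\rho(t)\ge m_1$.

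*Step 2: if trial $j$ starts with $\rho\ge m_j$, it has at most $n_j$ tacks and lasts at most $D_j$.* After the first turn, $\rho\ge m_j/2$. The first hold has $|l|\le1$ and lasts at most $T$, so $\rho\ge r_j$ throughout it. The first tack therefore starts with closing speed $|l|\rho\ge r_j$.

By (1) and (2), a completed tack multiplies the closing speed by at least $1+\varepsilon$. By (2), it also ends with a larger value of $|l|$ than it started with, so every tack starts with $|l|\ge1$. The closing speed never exceeds $C$, which proves both bounds. This argument does not use the abort rule.

With the abort rule, $|l|\le L_j$ while the trial runs. By (1), $\rho\ge m_{j+1}$ during the trial and during the first $2\pi$ of the following patrol.

*Step 3: if, in addition, $|\psi_o-\theta_j|\le\eta$ for time $D_j$ from the start of trial $j$, then the following patrol resets the counter.* Disregard the abort rule for the moment. Lemma 2 applies to each tack in succession, because $\pi/U\le\eta\kappa^{n_j}r_j$. It gives $\rho\ge\kappa^{n_j}r_j$, and hence $|l|\le L_j/2$, throughout the trial. So the abort rule never acts, and the trial ends by time-out.

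The last turn began with $|l|\ge1$, hence with $\rho\le C$. It ended with $\rho\le2C$. During the last hold, $\dot Y\le-b+W\eta\le-1/2$. At time-out, therefore,

$$\rho\ge|Y|\ge T/2-2C=8C.$$

For the next $2\pi$ units of time, $\rho\ge(8-2\pi)C>C$, so $|l|<1$. The patrol lasts long enough to reset the counter.

*Step 4: conclusion.* Let trial 1 start at time $t_*$. By Step 1, $\rho(t_*)\ge m_1$. Until the next reset, each completed patrol is shorter than $2\pi$. By Step 2, each trial $j\le N$ that is reached starts with $\rho\ge m_j$, no later than $t_*+D-D_j$.

On $[t_*,t_*+D]$ the obstacle's heading changes by at most $\Omega D\le\eta/2$. It thus stays within $\eta$ of one of the angles $\theta_j$, modulo $2\pi$. By Step 3, a reset occurs at the latest after that trial. Up to the reset, $\rho\ge m$. After it, Step 1 applies until trial 1 starts again. Each such cycle lasts at least $2\pi$, so $\rho\ge m$ for all time.

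*With the LOS angle.* Replace trial $j$ by a single turn and hold, ended by time-out or abort. Of the headings $\theta_j\pm\alpha$, choose one for which $Y\le0$ at the start. After the turn, $\rho\ge m_j/2$ and

$$Y\le C\pi/U\le C\eta m_j\le z_0\rho.$$

In Step 3, Lemma 1 now gives $\rho\ge\kappa m_j\ge\kappa^{n_j}r_j$ without using (9). The rest of the proof is unchanged. ∎

For $W\ge3V$, a condition like (9) is necessary. To show this, we first choose what the vehicle will measure, and only afterwards place the obstacle's track.

**Theorem 2 (Unavoidable Collision).** *Let $W\ge3V$, $V_r\equiv V$ and*

$$U\le\frac{a_oW}{55\,V^2}.$$

*Consider any controller with $|u|\le U$ that satisfies Assumption 2, possibly with $\rho$ as an extra input. For every $\rho_0>0$, there is an obstacle with constant heading that satisfies Assumption 1, starts at distance $\rho_0$, and reaches the vehicle in finite time.*

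*Proof.* Use units with $V=1$ and write $\psi=\psi_r$. Define

$$\zeta=\frac{\sqrt3}{W},\qquad \gamma=\sqrt{1-\zeta^2},\qquad c(\psi)=\gamma(W-\cos\psi)-\zeta|\sin\psi| .$$

The function $c$ is 1-Lipschitz and lies between $c_\pm=\sqrt{W^2-3}\pm1$. Since $W\ge3$,

$$\zeta^2\le\tfrac13,\qquad c_-\ge0.48\,W>1,\qquad c_+/c_-\le2.4 .$$

By the Cauchy–Schwarz inequality and $W\ge3$,

$$\gamma\cos\psi+(\zeta+\zeta^{-1})|\sin\psi|\le\sqrt{3+W^2/3}\le\sqrt{W^2-3}=\gamma W .$$

This rearranges to

$$|\sin\psi|\le\zeta\,c(\psi).\tag{10}$$

*The measurements.* Run the controller on the artificial signals

$$\dot\rho=-c(\psi),\qquad \rho(0)=\rho_0,\qquad l=-c(\psi)/\rho .$$

These are continuous while $\rho>0$. By Assumption 2, the run is defined until $\rho$ vanishes, at some time $t_c\le\rho_0/c_-$. Let $(x_r,y_r)$ be the resulting vehicle path, and put

$$Y(t)=y_r(t_c)-y_r(t),\qquad z(t)=\frac{Y(t)}{\rho(t)}=\frac{\int_t^{t_c}\sin\psi}{\int_t^{t_c}c(\psi)},\qquad g=\sqrt{1-z^2}.$$

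By (10), $|z|\le\zeta$, so $g\ge\gamma$.

*The obstacle.* Define

$$p_o(t)=\big(x_r(t)-\rho(t)g(t),\ y_r(t_c)\big).$$

This point moves on a horizontal line, and its distance from the vehicle is exactly $\rho(t)$. It therefore produces the artificial signals. The controller is deterministic and causal, so it follows the same path and collides at $t_c$. It remains to check Assumption 1.

*Speed.* Differentiating $\rho g=\sqrt{\rho^2-Y^2}$ gives the horizontal velocity

$$\sigma=\cos\psi+\frac{c-z\sin\psi}{g}.$$

We have $g\sigma=c+g\cos\psi-z\sin\psi\ge c-1>0$. Also,

$$c-z\sin\psi\le\gamma(W-\cos\psi)\le g(W-\cos\psi).$$

Hence $0<\sigma\le W$. The obstacle has heading $0$ and admissible speed $V_o=\sigma$.

*Acceleration.* Let $q=\sin\psi/c(\psi)$. By (10), almost everywhere,

$$|\dot q|\le(1+\zeta)U/c_-\le3.3\,U/W.$$

The number $z(t)$ is the average of $q$ on $[t,t_c]$ with weight $c$. Thus $|z-q|\le3.3\,(U/W)(t_c-t)$. Since $\dot z=c\,(z-q)/\rho$ and $\rho\ge c_-(t_c-t)$, we obtain

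$$|\dot z|\le2.4\cdot3.3\,U/W\le8U/W .$$

Now regard $\sigma$ as a function of $(\psi,z)$ on $|z|\le\zeta$:

$$\sigma=\frac{\gamma W}{g}+\Big(1-\frac\gamma g\Big)\cos\psi-\frac{\zeta|\sin\psi|+z\sin\psi}{g}.$$

Its Lipschitz constant in $\psi$ is at most $\zeta^2+2\zeta/\gamma\le6/W$. Moreover, $|cz|\le\zeta(W+1)\le4/\sqrt3$, so

$$\Big|\frac{\partial\sigma}{\partial z}\Big|=\frac{|cz-\sin\psi|}{g^3}\le\Big(\frac4{\sqrt3}+1\Big)\Big(\frac32\Big)^{3/2}\le6.1 .$$

Therefore $|\dot\sigma|\le(6+6.1\cdot8)\,U/W\le55\,U/W\le a_o$. The speed extends continuously to $t_c$ and can be held constant afterwards. ∎

Take $\delta=\min\{\rho_0/V,\,1/(K\Omega)\}$ and $U_0=K/\delta$. Neither depends on $a_o$ or $a_r$. The two theorems then give the following.

**Corollary 1 (Critical Speed Ratio).** *Under Assumptions 1 and 2:*

1. *If $W<3V$, then $U^*\le U_0$. One controller and one separation serve all values of $a_o$ and $a_r$.*
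2. *If $W\ge3V$, then*
$$\frac{a_oW}{55V^2}\le U^*\le\max\Big\{U_0,\ \frac{2(a_o+a_r)W}{V^2}\Big\}.$$

*If the LOS angle is added to the measurements, the turn rate $U_0$ suffices in both cases.*

**Remark 2.** The two proofs meet in the same configuration. At $W=3$, inequality (10) reads $\cos\psi+2\sqrt2|\sin\psi|\le3$, with equality exactly at the tack headings $\pm\alpha$. The extreme position $z=1/\sqrt3$ of the hidden obstacle is the direction $x=\sqrt2\,y$ in which (8) vanishes.

**Remark 3.** For fixed speed ratios with $W>V$, the separation $mV\delta$ is within a constant factor of the bound in Remark 1, which holds for every sensor. That factor comes from the recursion for $m_j$ and is too small to guide tuning.

## VII. Examples

### A. Scenario 1

Suppose the obstacle moves along an unknown straight track, so $\Omega=0$ and $\delta=\rho_0/V$. If $W<3V$, any prescribed separation and time-to-collision can be guaranteed with any turn rate $U>0$, provided $\rho_0$ is large enough. The required $\rho_0$ does not depend on $a_o$. If $W\ge3V$ and $a_o\ge55UV^2/W$, no initial distance is enough to guarantee that the vehicle is not hit.

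### B. Scenario 2

The experiments in [1] assume $V=0.2$ m/s and $W=2$ m/s. Give the obstacle the acceleration limit used there for the evading robot, $3.5$ m/s². By Theorem 2, every deterministic loom-only controller limited to $3.1$ rad/s is then hit in some admissible encounter with a straight-moving obstacle.

## VIII. Conclusion

With exact measurements and a sufficient turn rate, loom alone guarantees separation from one turn-limited obstacle at any speed ratio. The required turn rate is bounded uniformly in the obstacle's acceleration exactly when the obstacle's top speed is less than three times the vehicle's minimum speed. Practical constants, measurement noise and mission tracking remain open. So do probabilistic guarantees for randomized controllers, which Theorem 2 does not exclude.
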